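\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\sflag}{\mathit{flag}}
\newcommand{\sref}{\mathit{ref}}
\newcommand{\sstop}{\mathit{stop}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Tab}{\mathcal{F}}

\title{\textbf{A linear lower bound on the number of rounds to compute bisimulation with limited communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Strong bisimilarity on $n$ states can be decided in $\bigO(n)$ parallel steps, and partition refinement algorithms cannot do better. We prove a linear lower bound for \emph{all} algorithms that work on a distributed transition system and do not communicate nearly all of it. Let the states be divided in advance over two workers, each of which gets at least a third of the states together with their transitions. For all fixed $1<\gamma\leq 2$ and $\varepsilon>0$, deciding bisimilarity on systems with one action label and at most $n^{\gamma}$ transitions takes $\Omega(n)$ rounds if the workers exchange at most $n^{\gamma-\varepsilon}$ bits. The bound needs no complexity assumption, and it allows randomisation and unlimited local computation. It is tight, as $\bigO(n)$ rounds and $\bigO(n\log^3 n)$ bits suffice. It follows that no PRAM decides bisimilarity in time $\bigO(n^{1-\varepsilon})$ if its polynomially many processors share $\bigO(n)$ words of memory and each reads only the transitions of one of two fixed halves of the states.
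\end{abstract}

\section{Introduction}
Reducing a Labeled Transition System (LTS) modulo \emph{bisimilarity} is a basic step in the verification of concurrent systems. For $n$ states and $m$ transitions, the partition refinement algorithm of Kanellakis and Smolka~\cite{KS} takes time $\bigO(nm)$, and that of Paige and Tarjan~\cite{PT} takes time $\bigO(m\log n)$. Lee and Rajasekaran~\cite{LR} obtained time $\bigO(n\log n)$ on a Parallel Random Access Machine (PRAM), and asked whether time $\bigO(n^{1-\varepsilon})$ is possible. Martens, Groote, van den Haak, Hijma and Wijs~\cite{MGHHW} reached time $\bigO(n)$ on $\max(n,m)$ processors, and repeated the question.

A state space that is too large for one device is spread over several workers, as in the algorithm of Blom and Orzan~\cite{BO}. Every parallel step then becomes a round of communication. So it matters whether a linear number of steps is forced by the problem, or only by the way in which these algorithms approach it.

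Two results suggest that it is forced. First, bisimilarity is P-complete~\cite{BGS}. This yields only a conditional lower bound, and by itself it does not tell $n$ steps from $\sqrt n$ steps. Second, Groote, Martens and de Vink~\cite{GMV} proved that parallel partition refinement needs $\Omega(n)$ steps. However, their hard systems are deterministic with one action, and other techniques solve those in logarithmic time~\cite{JR}. They leave open whether such techniques can help in general.

In this work, we prove a linear lower bound that makes no assumption on the technique. We restrict only the amount of communication. Suppose that the states are divided in advance over two workers, each receiving at least a third of them and all transitions incident with those. For all fixed $1<\gamma\leq2$ and $\varepsilon>0$, we show that
\begin{quote}
every randomised protocol that decides bisimilarity on systems with $n$ states and at most $n^\gamma$ transitions uses $\Omega(n)$ rounds, or exchanges more than $n^{\gamma-\varepsilon}$ bits.
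\end{quote}
Both alternatives are essentially as strong as they can be. With $\bigO(n)$ rounds, $\bigO(n\log^3n)$ bits are enough. With $\bigO(n^\gamma\log n)$ bits, one worker can send its entire input to the other. So saving even a factor $\log\log n$ in the number of rounds raises the communication from nearly linear in $n$ to nearly the size of the system. The bound carries over to many workers, to streaming algorithms, and to PRAMs that access their input and shared memory as the unlabelled algorithm of~\cite{MGHHW} does. For those PRAMs it answers the question of Lee and Rajasekaran negatively. We do not settle that question for unrestricted PRAMs, where a negative answer would separate NC from P.

A linear bound leaves only a constant number of states for each round that we want to force. We therefore store a value of $\Theta(\log n)$ bits in a \emph{block} of constant size, namely in the choice of its states from a large pool. Using this block as a splitter cuts exactly one new block out of the pool. In this way the refinement evaluates a hash function that one worker holds, then a hash function that the other worker holds, and so on. The difficulty is that a state can be used only once, while a constant fraction of the pool must be used. For independent random hash functions this almost never works out. The inputs of the workers must therefore be correlated along the entire run, and the main part of the proof shows that this correlation does not let them look ahead.

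Section~\ref{sec:prelims} fixes the model and the problem, and Section~\ref{sec:upper} gives the matching protocol. In Section~\ref{sec:systems}, we construct the hard transition systems and determine their bisimilarity classes. In Section~\ref{sec:lower}, we prove the lower bound. Section~\ref{sec:models} treats other parallel models, and Section~\ref{sec:related} describes related work and the origin of the tools that we use.

\section{Preliminaries}\label{sec:prelims}
\subsection{Strong Bisimulation}
We only need LTSs with a single, visible, action label. We write these as pairs $(S,\rightarrow)$ with ${\rightarrow}\subseteq S\times S$ and $|S|=n$.

\begin{definition}[Strong bisimulation]
A symmetric relation $R\subseteq S\times S$ is a bisimulation if, whenever $sRt$ and $s\rightarrow s'$, there is a transition $t\rightarrow t'$ with $s'Rt'$. Two states are bisimilar if some bisimulation relates them.
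\end{definition}

For $B\subseteq S$, let $\pre(B)$ be the set of states with a transition into $B$. A partition of $S$ is \emph{stable} if $\pre(B)$ is a union of blocks for every block $B$. The same then holds for every union of blocks $B$. The Relational Coarsest Partition Problem (RCPP) asks for the coarsest stable refinement of an initial partition $\pi_0$.

\begin{fact}\cite{KS,PT}
Two states are bisimilar iff they are in the same block of some stable partition.
\end{fact}

\subsection{The Communication Model}
There are two \emph{workers}, numbered $0$ and $1$. Before the input is chosen, the states are divided into two sets $S_0$ and $S_1$. The division is \emph{balanced} if both sets have at least $n/3$ elements. We study the following problem.

\textbf{Input:} Worker $w$ gets the transitions with source or target in $S_w$. Both workers get two states $s,t\in S$.

\textbf{Output:} Whether $s$ and $t$ are bisimilar.

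In a \emph{protocol}, the workers take turns in sending a string of bits. Each turn is a \emph{round}. The sequence of messages is the \emph{transcript}, and it determines the output. A message can be any function of the sender's input, the earlier messages and a shared random string. A protocol \emph{decides bisimilarity} on a class of systems if it is correct with probability at least $2/3$ on each of them. Rounds and bits are counted in the worst case over the class. Logarithms have base $2$.

\section{A Protocol with Few Bits}\label{sec:upper}
We first show that communication is not an obstacle when the number of rounds may be linear. This is a routine combination of partition refinement with the smaller-half argument~\cite{PT} and a standard sampling technique (cf.~\cite{JST}).

\begin{thm}\label{thm:upper}
For every division of the states and every initial partition known to both workers, RCPP can be solved with $\bigO(n)$ rounds, $\bigO(n\log^3n)$ bits and error probability at most $1/n$.
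\end{thm}
\begin{proof}
Both workers keep a copy of the current partition. In each iteration they look for blocks $B,B'$ such that $\pre(B')$ splits $B$.

A worker that can see such a pair from its own states in $B$ announces it. If neither can, each worker forms a bit vector indexed by the pairs $(B,B')$ for which $B$ meets both $S_0$ and $S_1$. The bit tells whether its states in $B$ lie in $\pre(B')$. The partition is stable iff the two vectors are equal.

For each $k\leq2\log n+2$, the workers draw $\bigO(\log n)$ shared samples that contain each index independently with probability $2^{-k}$. For each sample, worker $0$ sends the bitwise exclusive or of the sampled indices at which its vector is $1$. Worker $1$ combines this with its own exclusive or, and returns the resulting candidate indices with its bits at those indices. If the vectors differ at $d\geq1$ indices and $2d\leq2^k<4d$, a sample contains exactly one of them with probability at least $1/8$, and then the candidate is that index. So, except with probability $n^{-2}$, worker $0$ finds a suitable pair if there is one. If none is found, the protocol stops.

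To split $B$, each worker divides its states in $B$ into those inside and those outside $\pre(B')$. It sends the smaller group, and says which group this is. Each list is no longer than the smaller of the two new blocks. A state is in the smaller block at most $\log n$ times, so all lists together take $\bigO(n\log^2n)$ bits. There are at most $n$ iterations, each with $\bigO(1)$ rounds and $\bigO(\log^3n)$ further bits.
\end{proof}

\section{The Hard Transition Systems}\label{sec:systems}
Fix integers $L>c\geq2$, and put
\[
h=c(L+c-1),\qquad \eta=\frac{1}{100h}.
\]
Let $D$ be an even number that depends only on $L$ and $c$ and is large enough for Lemmas~\ref{lem:extend} and~\ref{lem:ratio}. The growing parameter is an integer $p$. We put $q=Dp$ and let $T$ be the largest odd number with $T\leq p^L$. Hidden constants may depend on $L$ and $c$. The systems below have $\Theta(q^L)$ states, and they will force about $T=\Theta(q^L)$ rounds.

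\subsection{Tables and Links}
A \emph{digit} is an element of $\Zq$, and a \emph{seed} is an element of $\Sigma=\Zq^h$. We use three kinds of variables that range over digits: the inputs $U=\{u_1,\dots,u_h\}$, the outputs $V=\{v_1,\dots,v_h\}$, and the \emph{shares} $f_{i,k}$ for $1\leq i\leq c$ and $1\leq k\leq h$. A seed can be read as an assignment to $U$ or to $V$.

We cut $U$ into consecutive groups $U_1,\dots,U_c$ of $L+c-1$ variables. Each group is cut further into three sets $P_i,Q_i,Q_i'$ of sizes $L-c$, $c-1$ and $c$. Let $\bar P$ and $Z^*$ be the subsets of $V$ with the same indices as $P_1$ and $P_1\cup Q_1'$, respectively. Then $|Z^*|=L$ and $v_h\notin Z^*$.

An \emph{address} is a pair $(i,\alpha)$, where $\alpha$ is an assignment to $U_i$. A \emph{table} $F$ has an entry $F[i,\alpha]\in\Sigma$ at every address, and $\Tab$ is the set of all tables. A seed $x$ \emph{reads} the $c$ addresses $(i,x|_{U_i})$, and we define
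\[
F(x)=\sum_{i=1}^{c}F[i,x|_{U_i}].
\]
In terms of the variables, the evaluation of $F$ is described by the equations
\begin{equation}\label{eq:link}
f_{i,k}=\text{digit $k$ of }F[i,U_i],\qquad\qquad v_k=f_{1,k}+\dots+f_{c,k}.
\end{equation}

Worker $w$ will hold a table $F_w$, and the two tables are applied alternately. This gives a sequence of seeds $\bx=(x_0,\dots,x_T)$. For $0\leq e<T$, we call the step from $x_e$ to $x_{e+1}$ \emph{link} $e$. It belongs to worker $e\bmod2$, and it assigns $x_e$ to $U$ and $x_{e+1}$ to $V$. As $T$ is odd, the last link belongs to worker $0$.

We need sequences in which no combination of digits occurs too often. It is convenient to allow some digits to be blank.

\begin{definition}[Spread sequence]
A sequence $\bx$ is spread if, for every $Z\subseteq U\cup V$ with $|Z|\leq L$, each assignment to $Z$ is given by at most $p^{L-|Z|}$ links. Links with a blank in $Z$ are not counted.
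\end{definition}

The entirely blank sequence is spread, and erasing digits keeps a sequence spread.

\begin{lemma}\label{lem:extend}
Every blank digit of a spread sequence can be filled in at least $(1-\eta)q$ ways such that the sequence remains spread.
\end{lemma}
\begin{proof}
Let the blank be digit $k$ of $x_e$. It is the variable $u_k$ in link $e$ and the variable $v_k$ in link $e-1$, as far as these links exist. Consider one of these links, call the variable $y$, and take a set $Z\ni y$ with $|Z|\leq L$ in which this link has no other blank. At most $p^{L-|Z|+1}$ links agree with it on $Z\setminus\{y\}$. So at most $p$ values of $y$ give an assignment to $Z$ that $p^{L-|Z|}$ links have already. We exclude these values, for both links and all $Z$.

We also exclude digit $k$ of $x_{e-1}$, if present. If both links become complete on the same set $Z$, then $u_k\in Z$, and this last exclusion makes them differ on $u_k$. So no count grows by more than one, and every remaining value keeps the sequence spread. At most $2\cdot2^{2h}p+1$ values are excluded, which is at most $\eta q$ for large $D$.
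\end{proof}

By Lemma~\ref{lem:extend}, there is a spread sequence $\bx^*$ without blanks. We fix one. A sequence $\bx$ without blanks is \emph{admissible} if it is spread, $x_0=x_0^*$, and $x_T$ agrees with $x_T^*$ on $Z^*$. Its \emph{answer} is the parity of the last digit of $x_T$.

\subsection{Stages}
A state can store only $L$ digits, so we evaluate a link in several steps. A \emph{stage} consists of a set of $L-c$ variables, called its \emph{location}, and a family of sets of $L$ variables, called its \emph{tracks}. Every track contains the location. A stage \emph{covers} the variables in its tracks. The locations serve to keep the number of transitions low.

Let $M(P,W)$ be the stage with location $P$ whose tracks are all sets $Z$ with $P\subseteq Z\subseteq W$ and $|Z|=L$. To \emph{move} from $M(P,W)$ to $M(P',W)$ is to pass through stages $M(\cdot,W)$, each time replacing one variable of $P$ by one of $P'$ in the location. Let $W_i$ consist of $U$ and all shares $f_{i',k}$ with $i'\leq i$, so that $W_0=U$. The stages $0,\dots,G$ are the following, in this order.
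\begin{enumerate}
\item Stages $0$ and $1$ are both $M(P_1,U)$.
\item For $i=1,\dots,c$:
  \begin{enumerate}
  \item the stage $M(P_i,W_{i-1})$ with the extra tracks $P_i\cup Q_i\cup\{f_{i,k}\}$ for all $k$;
  \item the stage $M(P_i,W_i)$ and, if $i<c$, a move to $M(P_{i+1},W_i)$.
  \end{enumerate}
\item The stage $M(P_c,U)$ with the extra tracks $P_c\cup Q_c\cup\{v_k\}$ for all $k$.
\item The stage $M(P_c,U\cup V)$ and a move to $M(\bar P,U\cup V)$.
\item Stage $G$ is $M(\bar P,V)$.
\end{enumerate}
The numbers of stages and tracks depend only on $L$ and $c$. Consecutive locations differ in at most one variable. No track contains both a share and an output. Stage $G$ becomes stage $0$ when each $v_k$ is renamed to $u_k$.

\begin{fact}\label{fact:stages}
Let $Z$ be a track of stage $g\geq1$, and let $y\in Z$ be a variable that stage $g-1$ does not cover. Then $y$ is the left-hand side of an equation in~\eqref{eq:link} whose other variables are covered by stage $g-1$ and lie in $Z\cup Z'$ for a single track $Z'$ of stage $g-1$.
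\end{fact}
Indeed, such variables occur only in the extra tracks. In step 2(a) we take $Z'=P_i\cup Q_i'$, and in step 3 we take $Z'=P_c\cup\{f_{1,k},\dots,f_{c,k}\}$.

\subsection{States and Transitions}
For any two tables we define a system $A(F_0,F_1)$. Its set of states does not depend on the tables.

\begin{description}
\item[Ordinary states.] There is a state $(w,g,Z,\alpha)$ for each worker $w$, each stage $1\leq g\leq G$, each track $Z$ of that stage and each assignment $\alpha$ to $Z$. By the renaming above, the states of worker $1-w$ in stage $G$ also serve as the states $(w,0,Z,\alpha)$. The state $(0,G,Z^*,x_T^*|_{Z^*})$ is called $\sstop$.

\item[Cells.] The ordinary states with the same $w$, the same $g$ and the same assignment to the location form a \emph{cell}, together with one extra \emph{idle} state. A cell for $(w,g)$ \emph{follows} a cell for $(w,g-1)$ if their assignments agree on the variables common to both locations. There is one more cell, $\{\sflag,\sref\}$, in which $\sref$ is the idle state. It follows only the cell of $\sstop$, and no cell follows it.

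\item[Transitions.] There is a transition $s\rightarrow t$ iff the cell of $s$ follows the cell of $t$ and $s$ does \emph{not} match $t$. An idle state neither matches nor is matched by any state. For an ordinary state $t$ with track $Z'$ and assignment $\alpha'$:
  \begin{itemize}
  \item the state $(w,g,Z,\alpha)$ \emph{matches} $t$ if $t\neq\sstop$, the assignments $\alpha$ and $\alpha'$ agree on $Z\cap Z'$, and together they satisfy all equations~\eqref{eq:link} for $F=F_w$ whose variables lie in $Z\cup Z'$;
  \item the state $\sflag$ matches $t$, unless $Z'=Z^*$ and $t\neq\sstop$, or $v_h\in Z'$ and $\alpha'(v_h)$ is even.
  \end{itemize}

\item[Initial partition.] Let $X_0$ be the set of states $(0,0,Z,x_0^*|_Z)$, where $Z$ ranges over the tracks of stage $0$. The partition $\pi_0$ consists of the cells, except that $X_0$ is split off from its cell. To encode $\pi_0$ in the system, we add a path $d_{|\pi_0|}\rightarrow\dots\rightarrow d_1$ of \emph{marker} states, and a transition to $d_i$ from each state in the $i$th block of $\pi_0$.
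\end{description}

There are $\Theta(q^L)$ states. A cell has $\bigO(q^c)$ states and follows at least one and at most $q$ cells. So there are $\bigO(q^{L+c+1})$ transitions.

Worker $w$ owns the cells for $(w,g)$ with $1\leq g\leq G$, and worker $0$ owns the remaining states. Stages $0$ and $1$ contain no shares, so no equation plays a role between them. Hence the transitions between the two workers do not depend on the tables, and \emph{the input of worker $w$ is determined by $F_w$}.

\subsection{Correctness}
Let $\bx$ be admissible. A link $e$ of worker $w$ \emph{holds} for a table $F$ if $F(x_e)=x_{e+1}$. In that case, the equations~\eqref{eq:link} extend the assignment of link $e$ to a unique solution $\nu_e$ on all variables. The link then \emph{uses} the states in the sets
\[
B_{e,g}=\{(w,g,Z,\nu_e|_Z)\mid Z\text{ is a track of stage }g\},\qquad 1\leq g\leq G.
\]

\begin{definition}
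For a set of links $J$, let $\Tab_w(\bx,J)$ be the set of tables for which all links of worker $w$ outside $J$ hold, and no two of these links use a common state.
\end{definition}

This set depends only on the seeds $x_e$ and $x_{e+1}$ for the links $e\notin J$ of worker $w$.

\begin{lemma}\label{lem:correct}
Let $\bx$ be admissible, and let $F_w\in\Tab_w(\bx,\emptyset)$ for $w=0,1$. Then $\sflag$ and $\sref$ are bisimilar in $A(F_0,F_1)$ iff the answer of $\bx$ is even.
\end{lemma}
\begin{proof}
Every state in a cell has an infinite path through idle states, whereas the longest path from $d_i$ has length $i-1$. So each marker is bisimilar only to itself. The stable partitions of $A(F_0,F_1)$ are therefore the stable refinements of $\pi_0$ in the system without markers, extended with a singleton for each marker. We omit the markers from now on.

List the sets $B_{0,1},\dots,B_{0,G},B_{1,1},\dots,B_{T-1,G}$ as $X_1,\dots,X_N$. They are pairwise disjoint by the definition of $\Tab_w(\bx,\emptyset)$. They are also disjoint from $X_0$. Indeed, only the sets $B_{e,G}$ with $e$ odd could meet $X_0$, and then the links $0$ and $e+1\leq T-1$ would agree on $L$ inputs, although $\bx$ is spread. Similarly, only link $T-1$ has the assignment of $\sstop$ on $Z^*$, so $\sstop$ lies in $X_N$ and in no earlier set.

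Put $X_{N+1}=\{\sflag\}$ if the answer is odd, and $X_{N+1}=\emptyset$ otherwise. For a non-empty subset $X$ of a cell, let $\nxt(X)$ be the union of the cells that follow that cell. We claim that
\begin{equation}\label{eq:pre}
X_{j+1}=\nxt(X_j)\setminus\pre(X_j)\qquad\text{for }0\leq j\leq N.
\end{equation}
The right-hand side consists of the states in $\nxt(X_j)$ that match every state of $X_j$.

Let $j<N$ and $X_{j+1}=B_{e,g}$. Then $X_j$ consists of the restrictions of $\nu_e$ to the tracks of stage $g-1$. The states of $B_{e,g}$ lie in $\nxt(X_j)$ and match all of these, because $\nu_e$ solves the equations. Conversely, an ordinary state that matches all of $X_j$ agrees with $\nu_e$ on its variables that are covered by stage $g-1$. By Fact~\ref{fact:stages}, it agrees with $\nu_e$ on its other variables too, so it is in $B_{e,g}$. Idle states match nothing. If $\sflag\in\nxt(X_j)$, then $X_j$ has a state other than $\sstop$ on the track $Z^*$, which $\sflag$ does not match.

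For $j=N$, only $\sflag$ matches $\sstop$. As stage $G$ covers $v_h$, it matches all of $X_N$ iff the answer is odd. This proves~\eqref{eq:pre}.

Suppose that the answer is odd. In a stable refinement of $\pi_0$, the set $X_0$ and all cells are unions of blocks. By~\eqref{eq:pre} and induction, so is every $X_j$. In particular, $\{\sflag\}$ is a block, and $\sflag$ is not bisimilar to $\sref$.

Suppose that the answer is even. Let $\pi$ consist of $X_0,\dots,X_N$ and of what remains of each cell. It refines $\pi_0$, and $\{\sflag,\sref\}$ is one of its blocks. By~\eqref{eq:pre}, we have $\pre(X_j)=\nxt(X_j)\setminus X_{j+1}$. The remainder $B$ of a cell contains an idle state, so $\pre(B)=\nxt(B)$. All these sets are unions of blocks of $\pi$. Hence $\pi$ is stable, and the two states are bisimilar.
\end{proof}

\section{The Lower Bound}\label{sec:lower}
\subsection{The Input Distribution}
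For a set of links $J$, we write $\Pr_J$ for the following distribution. First, $\bx$ is drawn uniformly from the admissible sequences. Then, $F_0$ and $F_1$ are drawn independently and uniformly from $\Tab_0(\bx,J)$ and $\Tab_1(\bx,J)$. The hard distribution is $\Pr=\Pr_\emptyset$. The others, in which the links of $J$ are dropped, only occur in the analysis. The next lemma shows that all these sets of tables are non-empty, and that avoiding used states costs little for a single link.

\begin{lemma}\label{lem:ratio}
Let $\bx$ be admissible, and let $e\notin J$ be a link of worker $w$. Then
\[
\frac{1-\eta}{|\Sigma|}\,|\Tab_w(\bx,J\cup\{e\})|\;\leq\;|\Tab_w(\bx,J)|.
\]
\end{lemma}
\begin{proof}
As $\bx$ is spread and $|U_i|\geq L$, the seeds $x_0,\dots,x_{T-1}$ read pairwise different addresses. So membership of $\Tab_w(\bx,J\cup\{e\})$ does not depend on the $c$ entries that $x_e$ reads. Take a table in this set and redraw these entries uniformly. Link $e$ then holds with probability $1/|\Sigma|$. Given that it holds, the shares are uniform subject to the $h$ prescribed sums.

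Consider a track $Z$ of some stage. Let $K$ consist of the inputs and outputs in $Z$, and of each $v_k$ for which all of $f_{1,k},\dots,f_{c,k}$ are in $Z$. Since $Z$ does not contain both a share and an output, $\nu_e|_Z$ is uniform on a set of $q^{L-|K|}$ assignments. Another link that holds and uses the same state agrees with link $e$ on $K$. There are at most $p^{L-|K|}-1$ links that agree with it on $K$, and each uses one state on this track. So the probability of a common state on this track is at most $(p^{L-|K|}-1)/q^{L-|K|}\leq1/D$. For large $D$, the sum over all tracks of all stages is at most $\eta$.
\end{proof}

\subsection{Partitioning a Set of Tables}
A large set of tables can be cut into parts in which a few entries are constant and the others are hard to predict. This is the known density-restoring partition~\cite{GLMWZ,GPW}. We include its short proof.

\begin{lemma}\label{lem:dense}
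Let $Y\subseteq\Tab$, let $\Delta>0$, and put $\lambda=(1+\eta)/|\Sigma|$. The set $Y$ can be divided into a \emph{residue} of at most $2^{-\Delta}|\Tab|$ tables and a number of \emph{parts}. Each part has a set $I$ of at most $\Delta/\log(1+\eta)$ \emph{fixed addresses} such that:
\begin{enumerate}
\item all tables of the part agree on $I$;
\item for any $d$ addresses outside $I$, at most a fraction $\lambda^d$ of the part has any prescribed entries at these addresses.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the set $Y'$ of remaining tables has more than $2^{-\Delta}|\Tab|$ elements. Choose a largest set of addresses $I$, possibly empty, on which at least a fraction $\lambda^{|I|}$ of $Y'$ takes the same entries. Remove the tables with these entries as a new part. If the second property failed, $I$ could be enlarged. Furthermore, the part has at least $2^{-\Delta}|\Tab|\lambda^{|I|}$ and at most $|\Tab|\,|\Sigma|^{-|I|}$ elements. Hence $(1+\eta)^{|I|}\leq2^\Delta$.
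\end{proof}

\subsection{One Link per Round}
Put $\theta=\lceil5L/c\rceil$ and $C=q^{L+c-1-\theta}$. In this subsection we assume $c-1-\theta\geq1$, so that $C\geq q^{L+1}$. We fix a deterministic protocol that uses at most $T-2$ rounds and $C$ bits on all systems $A(F_0,F_1)$. Adding empty messages, we let it use exactly $T-2$ rounds. The transcript of the first $r$ rounds is denoted by $\tau_r$.

For a transcript $\tau$, let $R_w(\tau)$ be the set of tables with which worker $w$ would send each of its messages in $\tau$, given the preceding ones. The protocol produces $\tau$ iff $F_0\in R_0(\tau)$ and $F_1\in R_1(\tau)$. For a set $J$ of links of worker $w$, and for $\Pr[\bx,\tau]>0$, define
\[
\rho_J(\bx,\tau)=\frac{|R_w(\tau)\cap\Tab_w(\bx,\emptyset)|}{|\Tab_w(\bx,\emptyset)|}\cdot\frac{|\Tab_w(\bx,J)|}{|R_w(\tau)\cap\Tab_w(\bx,J)|}.
\]
This is the factor by which the links of $J$ make the transcript more likely. It does not change when the other worker speaks. As the tables are independent given $\bx$, we have
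\begin{equation}\label{eq:change}
\Pr[\bx,\tau,F_{1-w}]=\rho_J(\bx,\tau)\cdot{\Pr}_J[\bx,\tau,F_{1-w}]
\end{equation}
for every value of $F_{1-w}$.

\begin{definition}[Quiet round]
Round $r$ is quiet if $\rho_J(\bx,\tau_r)\leq6/5$ for every set $J$ of one or two links that belong to the same worker and are larger than $r$.
\end{definition}

Round $0$ is always quiet, as its transcript is empty. The idea of the next proof is that a quiet round allows us to drop both neighbours of a link at a constant cost. After that, nothing ties the seeds of this link to the rest of the input, and the speaker cannot tell which entries they read.

\begin{lemma}\label{lem:quiet}
For $1\leq r\leq T-2$, the probability that round $r-1$ is quiet and round $r$ is not quiet is $\bigO(q^{-2L})$.
\end{lemma}
\begin{proof}
Let $w$ be the worker that speaks in round $r$, write $\tau=\tau_r$, and let $E$ be the event that round $r-1$ is quiet. The ratios for the links of worker $1-w$ do not change in round $r$. So fix a set $J$ of one or two links of worker $w$, all larger than $r$. There are at most $q^{2L}$ such sets, and it suffices to prove
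\begin{equation}\label{eq:goal}
\Pr[E\text{ and }\rho_J(\bx,\tau)>6/5]=\bigO(q^{-4L}).
\end{equation}

For every set of tables, fix one division as in Lemma~\ref{lem:dense} with $\Delta=3C$. We use the division of $Y=R_w(\tau)\cap\Tab_w(\bx,J)$, which is a set that contains $F_w$. A link $e\in J$ is \emph{pinned} if $F_w$ lies in a part in which all $c$ addresses read by $x_e$ are fixed. The table $F_w$ is \emph{bad} if it lies in the residue or some link of $J$ is pinned.

\medskip\noindent\emph{Step 1: a large ratio makes a bad table likely.}
Given $\bx$ and $\tau$, the table $F_w$ is uniform on $R_w(\tau)\cap\Tab_w(\bx,\emptyset)$. Let $\beta$ be the fraction of bad tables in this set.

Consider a part in which no link of $J$ is pinned. The links of $J$ read disjoint sets of addresses. Together they read some number $d\leq2c$ of addresses that are not fixed, and each link reads at least one of these. So exactly $|\Sigma|^{d-|J|}$ choices of these $d$ entries make all links of $J$ hold. By Lemma~\ref{lem:dense}, they hold for at most a fraction $(1+\eta)^{2c}|\Sigma|^{-|J|}$ of the part. Summing over these parts gives
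\[
(1-\beta)\,|R_w(\tau)\cap\Tab_w(\bx,\emptyset)|\leq(1+\eta)^{2c}\,|\Sigma|^{-|J|}\,|Y|.
\]
With Lemma~\ref{lem:ratio}, we obtain $(1-\beta)\rho_J(\bx,\tau)\leq(1+\eta)^{2c}(1-\eta)^{-2}\leq11/10$. Hence $\rho_J(\bx,\tau)>6/5$ implies $\beta>1/12$. As $E$ is determined by $\bx$ and $\tau$, the left-hand side of~\eqref{eq:goal} is at most $12\Pr[E\text{ and $F_w$ is bad}]$.

\medskip\noindent\emph{Step 2: the residue is unlikely.}
Given $\bx$, the table $F_w$ is uniform on $\Tab_w(\bx,\emptyset)$. By Lemma~\ref{lem:ratio}, this set has at least $(2|\Sigma|)^{-T}|\Tab|$ elements. There are at most $4^{C+T}$ transcripts, and the residue of each has at most $2^{-3C}|\Tab|$ elements. So $F_w$ lies in the residue with probability at most $2^{-C+\bigO(T\log q)}$. This is $\bigO(q^{-4L})$, because $T\leq q^L$ and $C\geq q^{L+1}$.

\medskip\noindent\emph{Step 3: a pinned link is unlikely.}
Fix $e\in J$. Let $H$ consist of link $e-1$ and, if it exists, link $e+1$. These links belong to worker $1-w$ and are larger than $r-1$. So on $E$ we have $\rho_H(\bx,\tau)=\rho_H(\bx,\tau_{r-1})\leq6/5$. Whether $e$ is pinned is determined by $\bx$, $\tau$ and $F_w$. Hence~\eqref{eq:change}, applied to worker $1-w$, gives
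\[
\Pr[E\text{ and $e$ is pinned}]\leq\tfrac65\,{\Pr}_H[e\text{ is pinned}].
\]

We bound the right-hand side after conditioning on the list $z$ of all seeds other than $x_e$ and $x_{e+1}$. These two seeds occur only in the links of $H\cup\{e\}$. Therefore $z$ determines the sets
\[
\Tab'=\Tab_w(\bx,\{e\}),\qquad\Tab''=\Tab_{1-w}(\bx,H)\qquad\text{and}\qquad\Tab_w(\bx,J).
\]
As $e>0$, admissibility prescribes at most $L$ digits of $x_e$ and $x_{e+1}$. By Lemma~\ref{lem:extend}, the list $z$ has at least $(1-\eta)^{2h}|\Sigma|^2q^{-L}$ admissible completions, and they are equally likely. For each of them, $F_w$ is uniform on a subset of $\Tab'$ with at least $(1-\eta)|\Tab'|/|\Sigma|$ elements, by Lemma~\ref{lem:ratio}. Finally, $x_{e+1}=F_w(x_e)$. So for each seed $a$ and all $F'\in\Tab'$ and $F''\in\Tab''$,
\[
{\Pr}_H[x_e=a,\ F_w=F',\ F_{1-w}=F''\mid z]
\leq\frac{q^L}{(1-\eta)^{2h}|\Sigma|^2}\cdot\frac{|\Sigma|}{(1-\eta)|\Tab'|}\cdot\frac1{|\Tab''|}
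\leq\frac{2q^L}{|\Sigma|\,|\Tab'|\,|\Tab''|}.
\]

Now $z$, $F'$ and $F''$ determine the transcript, the set $Y$ and the part that contains $F'$, if there is one. None of these depends on $a$. The part has $\bigO(C)$ fixed addresses. A uniform seed $a$ reads $c$ independent addresses, each uniform among $q^{L+c-1}$ possibilities. So the fraction of seeds that read only fixed addresses is
\[
\bigO\big((C/q^{L+c-1})^c\big)=\bigO(q^{-\theta c})=\bigO(q^{-5L}).
\]
Summing over these seeds, and over $F'$ and $F''$, gives $\Pr_H[e\text{ is pinned}\mid z]=\bigO(q^{-4L})$. Together, the three steps prove~\eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:success}
The protocol outputs the answer of $\bx$ with probability at most $0.61+\bigO(q^{-L})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:quiet} and $T\leq q^L$, round $T-2$ is quiet except with probability $\bigO(q^{-L})$. Take $J=\{T-1\}$. By~\eqref{eq:change}, the probability that this round is quiet and the output equals the answer is at most $6/5$ times the probability, under $\Pr_J$, that the output equals the answer.

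Under $\Pr_J$, condition on all digits of $\bx$ except the last digit of $x_T$. The tables, and hence the output, are then independent of that digit. By Lemma~\ref{lem:extend}, the digit is uniform on at least $(1-\eta)q$ values, of which at most $q/2$ have any given parity. So the output equals the answer with probability at most $1/(2-2\eta)$. Finally, $\frac65\cdot\frac1{2-2\eta}<0.61$.
\end{proof}

\subsection{Complexity analysis}
It remains to choose the parameters.

\begin{thm}\label{thm:lower}
For all $1<\gamma\leq2$ and $\varepsilon>0$, there is a $\delta>0$ such that the following holds for all sufficiently large $n$ and every balanced division of $n$ states. Every protocol that decides bisimilarity on the single-action systems with these states and at most $n^\gamma$ transitions, and that exchanges at most $n^{\gamma-\varepsilon}$ bits, uses at least $\delta n$ rounds.
\end{thm}
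\begin{proof}
Put $c=\lfloor(\gamma-1)L\rfloor-2$. As $L$ grows, $\theta=\lceil5L/c\rceil$ stays bounded, and $(L+c-1-\theta)/L$ tends to $\gamma$. Fix $L$ so large that $c\geq2$ and
\[
L+c-1-\theta>\max\{L,(\gamma-\varepsilon)L\}.
\]
Given $n$, take the largest $p$ for which the systems $A(F_0,F_1)$ have at most $n/3$ states. Then $n=\Theta(q^L)$ and $T=\Theta(n)$. We name the states owned by worker $w$ by elements of $S_w$, and leave all other elements of $S$ without transitions. The number of transitions is $\bigO(q^{L+c+1})=\bigO(n^\gamma/q)$. So for large $n$ it is at most $n^\gamma$, and also $n^{\gamma-\varepsilon}\leq C$.

Suppose that a protocol as in the statement uses at most $T-2$ rounds. We run it on $A(F_0,F_1)$ and the states $\sflag$ and $\sref$, with the tables drawn from $\Pr$. By Lemma~\ref{lem:correct}, it finds the answer of $\bx$ with probability at least $2/3$. This remains true for some fixed value of the random string. For large $n$, that contradicts Lemma~\ref{lem:success}. So at least $T-1=\Omega(n)$ rounds are needed.
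\end{proof}

Our systems have no internal steps, so Theorem~\ref{thm:lower} also holds for weak and branching bisimilarity. It applies to RCPP as well, since the coarsest partition contains the answer. We made no attempt to optimise $\delta$, and the value that the proof gives is very small.

\section{Other parallel models}\label{sec:models}
Two workers can simulate several other kinds of machine. All statements in this section allow randomised algorithms with error probability $1/3$, and unlimited local computation.

First, consider any number of workers, such as the nodes of a cluster or the GPUs of one machine. In each \emph{superstep}, every worker may send a message to every other worker.

\begin{corollary}
Fix $1<\gamma\leq2$ and $\varepsilon>0$. Let the states be divided in advance such that no worker has more than $2n/3$ of them, and let each worker get the transitions incident with its states. Deciding bisimilarity on systems with at most $n^\gamma$ transitions, using $n^{\gamma-\varepsilon}$ bits in total (addressing included), takes $\Omega(n)$ supersteps.
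\end{corollary}
\begin{proof}
If some worker has at least $n/3$ states, it forms a group by itself. Otherwise, we add workers to a group until it has at least $n/3$ states. In both cases this group and its complement give a balanced division. A superstep between the two groups takes two rounds, so Theorem~\ref{thm:lower} applies.
\end{proof}

Next, consider PRAMs with a bounded shared memory, in the spirit of~\cite{VW}. We call a PRAM \emph{local} if the states are cut in advance into two halves, and each processor is assigned to one half and can read only the transitions incident with that half. Everything else must pass through the shared cells, which hold $\bigO(\log n)$ bits each. Private memory is not limited.

\begin{corollary}\label{cor:pram}
For every $\varepsilon>0$, a local PRAM with polynomially many processors and $k$ shared cells needs time $\Omega(\min\{n,n^{2-\varepsilon}/k\})$ to decide bisimilarity. This holds with common, arbitrary and priority concurrent writes.
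\end{corollary}
\begin{proof}
It suffices to treat priority writes. Each worker runs the processors of one half and keeps a copy of the shared memory. After every step it sends, for each cell, the index of its first processor that writes to the cell and the value written. So $t$ steps take $\bigO(t)$ rounds and $\bigO(tk\log n)$ bits. Apply Theorem~\ref{thm:lower} with $\gamma=2$ and $\varepsilon/2$.
\end{proof}

In the RCPP algorithm of~\cite{MGHHW}, each processor reads a single transition, and all other data takes $\bigO(n)$ cells. If we index the processors by pairs of states, it is local with $k=\bigO(n)$. By Corollary~\ref{cor:pram}, every algorithm with these two properties and polynomially many processors needs time $n^{1-o(1)}$.

Finally, consider a system that is stored on disk, with its transitions sorted by source, and that is read in sequential passes.

\begin{corollary}
For every $\varepsilon>0$, a streaming algorithm with $k$ bits of memory needs $\Omega(\min\{n,n^{2-\varepsilon}/k\})$ passes to decide bisimilarity.
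\end{corollary}
\begin{proof}
Let $S_0$ be the first half of the states. The workers simulate a pass by sending the memory back and forth once. Apply Theorem~\ref{thm:lower} with $\gamma=2$.
\end{proof}

For $k=\bigO(n\log n)$ this gives $n^{1-o(1)}$ passes, whereas treating one splitter in each pass takes $\bigO(n)$ passes.

\section{Related work}\label{sec:related}
The closest earlier result is the $\Omega(n)$ bound of Groote, Martens and de Vink~\cite{GMV}. It restricts how an algorithm derives its splits, and it does not restrict communication. Theorem~\ref{thm:lower} does the opposite, so neither result contains the other. Blom and Orzan~\cite{BO} give a message-passing algorithm for a distributed state space.

Lower bounds on rounds are classically obtained from pointer chasing~\cite{NW}. In its usual encoding as a graph, every step needs a separate layer of vertices, so the bound on communication falls as the number of rounds grows. Assadi, Chen and Khanna~\cite{ACK} introduced hidden pointer chasing, and derived space bounds of $\Omega(n^2/r^5)$ for $r$ passes for some graph problems. Assadi, Ghosh, Loff, Mittal and Mukhopadhyay~\cite{AGLMM} obtained almost $n^{1/3}$ passes for cores and degeneracy in near-linear space, while these problems have protocols with near-linear communication. Those papers divide the edges over the players, where we divide the vertices. In Theorem~\ref{thm:lower}, the bound on communication stays close to the input size all the way up to a linear number of rounds.

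Several of our tools are known. Applying two secret functions alternately to a short seed is the alternating extraction of Dziembowski and Pietrzak~\cite{DP}, who use it to force rounds on parties with independent inputs. Adding up a few entries of a large random table goes back to Maurer's bounded-storage cipher~\cite{Maurer}. Lemma~\ref{lem:dense} comes from the work on lifting theorems~\cite{GLMWZ,GPW}, and Mao, Yang and Zhang~\cite{MYZ} applied such partitions to pointer chasing. What we add is the evaluation of a link with a constant number of states, and the analysis in Lemma~\ref{lem:quiet} of the correlated inputs that this requires.

\section{Conclusion}
We proved that bisimilarity of a distributed system with $n$ states and $n^\gamma$ transitions, for fixed $1<\gamma\leq2$, takes $\Theta(n)$ rounds for every communication budget from order $n\log^3n$ up to $n^{\gamma-\varepsilon}$. In this range, the linear number of steps of partition refinement is optimal up to a constant factor among all algorithms.

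Some questions remain. Our division of the states is fixed before the input, and it would be useful to know whether the bound survives a division that is drawn at random afterwards. Our construction also depends on the fact that bisimilarity ignores how many transitions lead into a block, so it does not apply to probabilistic bisimilarity or colour refinement. Finally, the question of Lee and Rajasekaran stays open for PRAMs with unrestricted access to the input and to shared memory.

\end{document}
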